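# On a short proof of scalarization for vector discrete problems of majority choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Emelichev and Pashkevich: if the set of vector estimates is finite and nonnegative, and any two distinct values of a criterion differ by a factor of at least two, then every majority efficient solution minimizes a linear convolution of criteria with positive weights. The proof consists of one choice of weights and one termwise inequality.

## 1 Introduction

The linear convolution of criteria (LCC) replaces several objectives by their weighted sum. Its reach in linear and convex problems is described by the classical results of Koopmans [1] and Geoffrion [2]. In discrete problems it may miss efficient solutions [3], which can be recovered by first transforming the criteria [4,5].

Emelichev and Pashkevich [6] studied the LCC for majority efficient solutions, known in voting theory as weak Condorcet winners. Their solvability criterion [6, Theorem 1] is an immediate consequence of a previously known lemma. Their main theorem [6, Theorem 2] concerns finite nonnegative problems in which distinct values of each criterion differ by a factor of at least two. It asserts that the LCC finds every majority efficient solution of such a problem. Their results on transformed criteria are deduced from it.

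The proof in [6] weights a criterion by the reciprocal of its *value* at the given solution, a choice also used in approximation theory (see [7, Lemma 4.4]). Zero values then need a second kind of weight and an estimate of their own. Here the weight is taken from the *gap* between the given value and the next larger one. Measured in this unit, every change of a criterion is at least its sign, and the theorem follows by summation.

The idea of bounding a weighted sum by a count of votes comes from [6]. For 0–1 criteria the unweighted sum of changes equals that count, a folklore fact underlying [8, Lemma 5.1]. The least gap over the whole problem appears in [5,6], where it fixes the base of an exponential transformation. What this note adds is the use of the gaps at the given solution as weights, and the shorter verification that results.

Optimality principles lying between the majority and Pareto ones were introduced in [9]; see also [10], whose text was not available to me. The proof in [6] is the only earlier proof of the theorem that I know.

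## 2 Basic concepts

Let $n\ge 2$ and $N_n=\{1,\dots,n\}$, and let $\mathbf R^n_+$ be the set of vectors with nonnegative components. Throughout, $Y\subset\mathbf R^n$ is a finite set with $|Y|\ge 2$, and all criteria are minimized.

A solution $a\in Y$ is *majority efficient* if no $y\in Y$ improves more of its components than it worsens, that is,

$$\sum_{i=1}^n \operatorname{sign}(y_i-a_i)\ge 0\qquad\text{for all } y\in Y, \tag{1}$$

where $\operatorname{sign}0=0$. These solutions form the set $M^n(Y)$.

The set $\Lambda^n(Y)$ of solutions found by the LCC consists of those $a\in Y$ for which there are weights $\lambda_1,\dots,\lambda_n>0$ with

$$\sum_{i=1}^n\lambda_i(y_i-a_i)\ge 0\qquad\text{for all } y\in Y. \tag{2}$$

Requiring the weights to sum to one, as in [6], gives the same set, because (2) is homogeneous in $\lambda$.

## 3 Sufficient condition of solvability

**Theorem 1** [6, Theorem 2]. *Let $Y\subset\mathbf R^n_+$ be finite, and suppose that*

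$$y_i>y'_i\ \Longrightarrow\ y_i\ge 2y'_i\qquad (y,y'\in Y,\ i\in N_n). \tag{3}$$

*Then $M^n(Y)\subseteq\Lambda^n(Y)$.*

**Proof.** Fix $a\in M^n(Y)$. Let $d_i$ be the least positive number among $a_i+1$ and the differences $y_i-a_i$, $y\in Y$. By (3), $d_i\ge a_i$. A positive difference $y_i-a_i$ is at least $d_i$ by definition, and a negative one is at least $-a_i\ge -d_i$ since $y_i\ge0$. Hence, for every $y\in Y$, termwise comparison and (1) give

$$\sum_{i=1}^n\frac{y_i-a_i}{d_i}\ \ge\ \sum_{i=1}^n\operatorname{sign}(y_i-a_i)\ \ge\ 0. \tag{4}$$

This is (2) with $\lambda_i=1/d_i$, which proves Theorem 1.

**Remark 1.** The number $a_i+1$ is included only to ensure that the list has a positive member. Compared with the argument around formulas (5)–(10) of [6], the following steps are no longer needed:

- the auxiliary constant, the least positive coordinate in $Y$, which supplies the weights at zero components of $a$;
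- the two separate estimates for a worsened criterion, one for $a_i>0$ and one for $a_i=0$;
- the partition of $Y$ into two classes with different arguments;
- the splitting of the convolution over index sets, and the restatement of (1) through their cardinalities.

The first two disappear because of the new weights, for which the bound on a worsened criterion holds by definition. The last two disappear because (4) compares the convolution directly with the definition of majority efficiency.

The first example shows that the weights must depend on $Y$. Thus the minimum taken in the proof cannot be replaced by a formula in $a$ alone.

**Example 1.** Let $a=(0,1)$ and $Y=\{a,(\varepsilon,0)\}$ with $\varepsilon>0$. Then (3) holds and $a\in M^2(Y)$. Inequality (2) requires $\lambda_2\le\varepsilon\lambda_1$, and no positive vector $\lambda$ satisfies this for all $\varepsilon$.

The second example shows that the factor 2 in (3) cannot be lowered for any $n\ge2$.

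**Example 2.** Let $1<c<2$, and let $Y$ consist of the vectors

$$a=(1,1,0,\dots,0),\qquad (c,0,0,\dots,0),\qquad (0,c,0,\dots,0).$$

Condition (3) holds with $c$ in place of 2, and $a\in M^n(Y)$. Inequality (2) would give $\lambda_1+\lambda_2\le c\lambda_1$ and $\lambda_1+\lambda_2\le c\lambda_2$. Adding these yields $c\ge2$, so $a\notin\Lambda^n(Y)$.

**Remark 2.** The proof only uses that, in each criterion, no decrease from $a_i$ is larger than any increase from $a_i$. Therefore, for any finite $Y\subset\mathbf R^n$, a solution $a\in M^n(Y)$ with this property belongs to $\Lambda^n(Y)$. To see this, replace $a_i+1$ by a positive number exceeding all the decreases $a_i-y_i$.

In this wider setting the choice of weights matters. For $Y=\{(1,2),(2,1),(3,0)\}$ and $a=(2,1)$, the gap weights $(1,1)$ satisfy (2), while the reciprocal values $(\tfrac12,1)$ do not.

**Remark 3.** The same argument proves the Pareto counterpart from [5], quoted as Theorem 3 in [6]: *if $Y\subset\mathbf R^n_+$ is finite and (3) holds with $n$ in place of 2, then $\Lambda^n(Y)$ is the Pareto set.*

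Indeed, let $a$ be Pareto optimal, so that every $y\in Y\setminus\{a\}$ has some $y_i>a_i$. Define $d_i$ with $(n-1)a_i+1$ in place of $a_i+1$. Then $d_i\ge(n-1)a_i$. For $y\ne a$, one term on the left of (4) is at least $1$, and each of the other $n-1$ terms is at least $-1/(n-1)$. So (2) holds. Conversely, (2) with positive weights excludes any $y\le a$ with $y\ne a$.

## 4 Linear convolution of transformed criteria

For completeness, the consequences of Theorem 1 for powers and exponentials of the criteria are derived below. The deduction follows [6].

**Corollary 1.** *Let $Y\subset\mathbf R^n_+$ be finite, and let $\varphi$ be either of the following functions:*

(i) *$\varphi(t)=t^\alpha$, where $\alpha>0$ and $(y_i/y'_i)^\alpha\ge2$ for all $y,y'\in Y$ and $i\in N_n$ with $y_i>y'_i>0$;*

(ii) *$\varphi(t)=\beta^t$, where $\beta\ge2^{1/\gamma}$ and $\gamma$ is the least positive difference $y_i-y'_i$ over $y,y'\in Y$ and $i\in N_n$.*

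*Then for every $a\in M^n(Y)$ there are positive weights $\lambda_i$, summing to one, such that*

$$\sum_{i=1}^n\lambda_i\varphi(a_i)=\min_{y\in Y}\sum_{i=1}^n\lambda_i\varphi(y_i).$$

**Proof.** Apply $\varphi$ to every component of every vector of $Y$, obtaining a set $Z\subset\mathbf R^n_+$. Since $\varphi$ is strictly increasing, the signs in (1) are unchanged, so the image of $a$ lies in $M^n(Z)$.

Let $y_i>y'_i$. In case (i), $\varphi(y_i)\ge2\varphi(y'_i)$ holds by assumption if $y'_i>0$, and trivially if $y'_i=0$. In case (ii), it follows from $\beta^{y_i-y'_i}\ge\beta^\gamma\ge2$. Thus $Z$ satisfies (3), and Theorem 1 applies. This proves Corollary 1.

If ratios $y_i/y'_i$ as in (i) exist and $\rho$ is the least of them, the condition on $\alpha$ reads $\alpha\ge\log2/\log\rho$, which gives Theorem 4 of [6]. If there are none, $\alpha=1$ is admissible, which gives Theorem 5 of [6]. Case (ii) is Theorem 6 of [6].
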